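\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{times}

\newcommand{\qed}{\hfill\mbox{\rule{1.6mm}{3mm}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}

\newtheorem{theo}{Theorem}
\newtheorem{lm}[theo]{Lemma}
\newtheorem{co}[theo]{Corollary}
\newtheorem{defn}[theo]{Definition}

\begin{document}

\title{Tight bounds on the cost of uncertainty in rebate-free\\ keyword auctions with mistaken advertisers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, how much efficiency and revenue a keyword auction can guarantee when advertisers misjudge how the slots compare. There are $K$ slots, with separable click-through rates and known relevance scores. Each advertiser is risk neutral and acts on a fixed private estimate of the position effects, which respects the order of the slots but whose ratios may be wrong by a factor of up to $D$. The auction may use any bidding language, any rotation of ads chosen before the clicks, and any nonnegative prices per click. Let $\mu(x)=\ln x/\ln\ln x$ and $K,D\ge16$. The best guarantee on efficiency is a $\Theta\big(1/\sqrt{\mu(\min\{K,D\})}\big)$ fraction of the optimum. If no click may cost more than its value, the best guarantee on revenue is a $\Theta(1/\min\{\mu(K),\ln D\})$ fraction of the VCG revenue under correct estimates. On our hard instances the impossibility bounds hold for every envy-free outcome and, with independent types, for every Bayes--Nash equilibrium of every auction, even if the auctioneer knows the true rates. They are matched by prior-free mechanisms that are truthful in expectation and need only $D$ and an estimate as accurate as the advertisers'. Rotation is essential for envy-free outcomes: those that keep each ad in one fixed slot can guarantee only an $O(1/\mu(\min\{K,D\}))$ fraction of the optimal efficiency.
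\end{abstract}

\section{Introduction}

\subsection{Preliminary background}

A search engine sells the advertising slots of a results page by auction, and charges an advertiser only when her ad is clicked. In the usual model there are $K$ slots, and the {\it click-through rate} (CTR) of advertiser $i$ in slot $j$ is $\gamma_je_i$. Here $e_i$ is her {\it relevance} and $\gamma_1\ge\dots\ge\gamma_K$ are the {\it position effects}. The generalized second price auction ({\bf GSP}) ranks advertisers by relevance times bid, and charges each one the smallest bid that would keep her rank.

The standard justification of {\bf GSP} is through its {\it symmetric Nash equilibria} (SNE), in which nobody prefers another advertiser's slot and price to her own \cite{EOS07,Var07}. These equilibria are efficient. The least revenue among them is that of the Vickrey--Clarke--Groves (VCG) mechanism, or equivalently of the truthful laddered auction \cite{AGM06}. All of this supposes that the advertisers know the ratios $\gamma_j/\gamma_k$.

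\subsection{The need to allow for mistaken advertisers}

Singh, Roychowdhury, Bradonji\'c and Rezaei \cite{SRBR07} studied keyword auctions in which CTRs still have to be learned. Their mechanism {\bf Exp-GSP} rotates ads through the slots, and they call its relative loss of revenue the {\it cost of uncertainty}. They ask whether this cost has lower bounds, and which mechanisms are optimal.

In their model each advertiser responds to her current estimate of her own CTRs. An error about her relevance is harmless, because it multiplies all her payoffs by one constant. An error about how the slots compare does not cancel, and their analysis does not cover it. Yet an advertiser who has seldom appeared in a slot has little evidence of its worth.

Such errors can be expensive. Take two slots with $\gamma=(1,1/D)$. One advertiser has value $1$ and thinks the slots are equally good. The other has a tiny value and a correct estimate. It is an SNE for the first to bid zero and take the lower slot, and then only about a $1/D$ fraction of the optimal efficiency remains. Asking for the estimates and computing minimal market-clearing prices per click, which is a truthful procedure \cite{DG85}, gives the same assignment. We ask how well the {\em best} auction can do.

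\subsection{Results in this paper and related work}

We answer the question of \cite{SRBR07} for this kind of uncertainty, with their benchmarks for revenue and efficiency. The quality of information is measured by the factor $D$ by which an estimate of a ratio $\gamma_j/\gamma_k$ may be wrong. We study one phase, during which the estimates are fixed, and do not model how they are learned.

Most work on unknown CTRs concerns the auctioneer's ignorance. This includes exploration that preserves equilibria \cite{WVLL07} and regret bounds for truthful learning mechanisms \cite{BSS09,DK09,GLRT15,FLZ23}. D\"utting, Fischer and Parkes \cite{DFP16} compare standard auctions when the auctioneer misspecifies the position effects and the advertisers agree on them. If the auctioneer may {\em pay} advertisers for some clicks, then the transformation of Babaioff, Kleinberg and Slivkins \cite{BKS10} makes ranking by bids truthful for all estimates at once, with arbitrarily small loss of efficiency; see also Wilkens and Sivan \cite{WS12}. We forbid such rebates, as do {\bf GSP} and {\bf Exp-GSP}.

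The closest earlier work is that of Babaioff, Blumrosen and Roth \cite{BBR10} on selling an unknown number of items to $n$ bidders, with payment due as each item arrives. Their $j$th item is our $j$th slot, and $\gamma_j$ is the probability that it arrives. Partly because bidders may hold different beliefs about the supply, they require truthfulness for every supply and every outcome of the mechanism's coins. They give an $O(\log n)$ approximation to efficiency and an $\Omega(\log\log n)$ lower bound, which they raise to $\Omega(\log n/\log\log n)$ for a subclass of mechanisms. We let a bidder's message depend on her belief, and ask only that it be optimal in expectation under that belief. For this much larger class, with unrestricted beliefs, the optimal ratio turns out to be $\Theta(\sqrt{\log K/\log\log K})$.

We use several known tools: random sampling and its analysis by a random walk \cite{GHKSW06,FFHK05}, the distinction between sold and unsold goods in posted-price arguments \cite{FGL15}, guessing a scale at random \cite{BBR10}, and simultaneous eating \cite{BM01}. Geometrically spaced values also underlie the lower bound of \cite{BBR10}. Our main lottery lowers a bid at random, as in \cite{BKS10}, but its prices stay nonnegative.

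Put $\mu(x)=\ln x/\ln\ln x$ and $\Delta=\min\{K,D\}$. Asymptotic statements assume $K,D\ge16$ and hide absolute constants. The results, for the model of Section~\ref{mech}, are organized as follows.

\begin{enumerate}
\item Section~\ref{mech} introduces the mechanism {\bf Stake}. It lets an advertiser choose how much to stake on a lottery over the slots, and rewards a larger stake with extra display time. Section~\ref{incentive} shows that it is truthful in expectation and never charges more than a click is worth.

\item Section~\ref{effsec} contains the main result. {\bf Stake} obtains an $\Omega(1/\sqrt{\mu(\Delta)})$ fraction of the optimal efficiency on every instance. Up to a constant, no auction with nonnegative prices can guarantee more, either in Bayes--Nash equilibrium or through envy-free outcomes.

\item Section~\ref{revsec} shows that, if prices may not exceed values, the least worst-case cost of uncertainty is $1-\Theta(1/\min\{\mu(K),\ln D\})$. So for unrestricted estimates the optimal approximation ratio for revenue is of the order of the square of that for efficiency.

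\item Section~\ref{var} shows that both bounds are also attained by envy-free outcomes, and that without rotation such outcomes can guarantee only an $O(1/\mu(\Delta))$ fraction of the optimal efficiency.
\end{enumerate}

The longer proofs are in the Appendix.

\section{A rotation based mechanism with stakes}
\label{mech}

{\bf Notation:} There are $N>K$ advertisers, and $\gamma_1\ge\dots\ge\gamma_K>0=\gamma_{K+1}$. A {\it higher} slot is one with a smaller index. The auctioneer knows the relevance scores. After multiplying the value and the prices of advertiser $i$ by $e_i$, we may assume $e_i=1$. The private {\it type} of advertiser $i$ consists of a value $v_i\ge0$ per click and an {\it estimate} $\hat c_{i,1}\ge\dots\ge\hat c_{i,K}>0$ of her CTRs.

\begin{defn}
{\bf Accuracy:} For $1\le D\le\infty$, an estimate $\hat c$ is $D$-accurate if $\hat c_j/\hat c_k\le D\gamma_j/\gamma_k$ for all slots $j,k$.
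\end{defn}

All estimates are assumed $D$-accurate. Our mechanisms know $D$ and one $D$-accurate estimate $\tilde\gamma$, and for $D=\infty$ they use no information about $\gamma$. In the impossibility results the auctioneer may know $\gamma$ exactly.

An {\it outcome} is a random assignment of distinct slots to some of the advertisers, each with a nonnegative price per click. It is drawn before any click is seen. Its probabilities can be read as the fractions of time in a rotation, as in {\bf Exp-GSP}. Let $A_{i,j}$ be the probability that $i$ gets slot $j$, and let $P_{i,j}$ be $A_{i,j}$ times her mean price in that slot. Advertiser $i$ maximizes her {\it payoff}
\[
\sum_j\hat c_{i,j}\,(v_iA_{i,j}-P_{i,j}).
\]
The {\it efficiency} $E=\sum_{i,j}\gamma_jv_iA_{i,j}$ and the {\it revenue} $R=\sum_{i,j}\gamma_jP_{i,j}$ are measured with the true rates. With the values sorted as $v_1\ge v_2\ge\cdots$, the benchmarks are
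\[
E_0=\sum_{j=1}^K\gamma_jv_j,\qquad R_0=\sum_{l=1}^K(\gamma_l-\gamma_{l+1})\,l\,v_{l+1}.
\]
These are the efficiency and the revenue of {\bf GSP} at its minimum SNE when all estimates are correct.

\medskip\noindent
{\bf Bands and tuning parameters:} Group the slots into {\it bands} according to the integer $h\ge0$ for which
\[
(8D^2)^h\le\tilde\gamma_1/\tilde\gamma_j<(8D^2)^{h+1}.
\]
If $D=\infty$ there is one band, with $h=0$. Each band is an interval of slots. A fair coin decides whether the bands with even $h$ or those with odd $h$ are {\it open}. Accuracy gives, for every $D$-accurate $\hat c$, including $\gamma$ itself,
\begin{align}
\hat c_j&>8\hat c_k &&\text{if $j$ is in an open band and $k$ is in a lower open band,}\label{sep}\\
\gamma_j&\le 8D^3\gamma_k &&\text{if $j$ and $k$ are in the same band.}\label{within}
\end{align}
Let $m\ge2$ be the least integer with $m^{m/2}>\min\{K,32D^3\}$, and let $M=\sqrt m$. Then $m=O(\mu(\Delta))$.

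\medskip\noindent
{\bf The Stake Mechanism:} Advertisers report their types. With probability $1/2$, slot $1$ alone is sold by a second price auction. Otherwise the following steps are taken.

\begin{itemize}
\item {\bf Sampling:} Each advertiser independently joins a {\it sample} with probability $1/3$, and then gets nothing. The others are {\it buyers}. Let $\sigma_1\ge\dots\ge\sigma_K$ be the highest values in the sample, padded with zeros. The {\it list price} of slot $j$ is $p_j=\sigma_j/M$.

\item {\bf Setting the stakes:} For an open band $B=\{a,\dots,b\}$, put $S_j=\sigma_a+\dots+\sigma_j$ for $j\in B$. For $k=1,\dots,m$, {\it class} $k$ consists of the $j\in B$ with $S_b/M^k<S_j\le S_b/M^{k-1}$. In each nonempty class choose an index $r$ that maximizes $\sigma_rS_r$, and make $\sigma_r/(2m)$ a {\it stake} of $B$. The stakes are positive, since the first index of a nonempty class has $\sigma_j>0$. Write the distinct stakes of $B$ as $\tau_1<\tau_2<\cdots$, and put $\tau_0=0$.

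\item {\bf The menu:} Buyers are served in a fixed order, and a slot is {\it free} until it is assigned. An {\it option} consists of an open band $B$, a free slot $f\in B$ or none, an index $s\ge0$ of a stake of $B$, and a {\it cap} $z\ge\tau_s$. Let $g(y)$ be the highest free slot of $B$ with list price at most $y$; if there is none, receiving $g(y)$ means receiving nothing. The option runs one of three branches, each with probability $1/3$.
\begin{itemize}
\item {\it Purchase.} The buyer gets $f$ at price $p_f/2$.
\item {\it Ladder.} If $s\ge1$, draw $\xi$ uniformly from $(0,1]$. She gets $g(\min\{z,\tau_s/\xi\})$. The price is $z$ if $\tau_s/\xi\ge z$, and zero otherwise.
\item {\it Bonus.} Draw $k$ uniformly from $\{1,\dots,m\}$. If $k\le s$, she gets $g(\tau_k)$ at price $\tau_k$.
\end{itemize}
In all other cases she gets nothing. Taking nothing is always on the menu.

\item {\bf Choosing an option:} An option is {\it regular} for a buyer with reported value $v$ if $z=v$, $\tau_s\le v$, and $p_f\le 2v$ whenever a slot $f$ is named. She is given a regular option of maximum payoff for her reported type, with ties broken towards larger $s$. It is run before the next buyer is served.
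\end{itemize}

\noindent
{\bf Nomenclature:} An {\it auction} is any map from messages to outcomes in which every advertiser has a message that secures her a payoff of zero. A mechanism is {\it truthful} if reporting her type maximizes an advertiser's payoff, in expectation over the mechanism's coins, whatever the others report. An outcome is {\it envy-free} if each advertiser, judging by her own type, weakly prefers her pair $(A_i,P_i)$ to that of any other advertiser and to nothing. An SNE of {\bf GSP} or {\bf Exp-GSP}, with each advertiser using her own estimate, is envy-free in this sense.

\section{Incentive properties}
\label{incentive}

Fix a buyer of type $(v,\hat c)$ and an open band. Let $C(y)=\hat c_{g(y)}$, with $C(y)=0$ if $g(y)$ does not exist. This is a nondecreasing step function, so $C(y)=\sum_{x\le y}\delta(x)$ for finitely many jumps $\delta(x)\ge0$. In the ladder with stake $\tau$, the event $\tau/\xi\ge x$ has probability $\min\{1,\tau/x\}$, where $\tau/0=\infty$. The buyer's estimate of her payment is $(\tau/z)\,z\,C(z)=\tau C(z)$. Her payoff from the ladder is therefore
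\begin{equation}
\label{ladder}
L(\tau,z)=\sum_{x\le z}\delta(x)\big(v\min\{1,\tau/x\}-\tau\big),
\end{equation}
and we set $L(0,z)=0$. Three times her payoff from an option is
\begin{equation}
\label{payoff}
\hat c_f\,(v-p_f/2)+L(\tau_s,z)+\frac1m\sum_{k=1}^s(v-\tau_k)\,C(\tau_k),
\end{equation}
where the first term is absent if no slot $f$ is named.

The bracket in (\ref{ladder}) is nonnegative exactly when $v\ge\tau$ and $v\ge x$. If $\tau_s\le v$, the cap $z=v$ is thus optimal {\em whatever the estimate}, and it gives $L\ge0$. If $\tau_s>v$, then $L\le0$, and she loses nothing by moving to the largest index with $\tau_s\le v$ and to $z=v$. A purchase with $p_f>2v$ can be dropped. So a best regular option is a best option of the whole menu. No advertiser can influence her own menu or her membership of the sample, and the second price auction is truthful for every estimate. This proves the following.

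\begin{theo}
\label{truthful}
{\bf Stake} is truthful. Under truthful reports every price lies between zero and the payer's value, and a buyer who gets slot $j$ from the menu has value at least $p_j/2$.
\end{theo}

The next lemma shows that an advertiser of high value reaches good slots even if she sees no merit in them.

\begin{lm}
\label{choice}
Suppose that, when a buyer of value $v$ is served, slot $j$ of an open band $B$ is free and $p_j\le v$. If $B$ has a stake $\tau>0$ with $2m\tau\le v$, then she gets slot $j$ or a higher one with probability at least $\frac13\min\{1,\tau/p_j\}$.
\end{lm}

\section{Efficiency comparison}
\label{effsec}

Rank the advertisers by value, breaking ties in a fixed way. Call the sample {\it balanced} if every initial segment of the ranking has at least as many buyers as sampled advertisers. Let $\mathcal B$ be this event, and put $F_l=\max_{j\le l}j\sigma_j$.

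\begin{lm}
\label{sample}
On $\mathcal B$, for every $j$ with $\sigma_j>0$ there are at least $j$ buyers of value at least $\sigma_j$. Moreover,
\[
\Ex\Big[\one_{\mathcal B}\sum_{j=1}^K\gamma_j\sigma_j\Big]\ge\frac19\sum_{j=1}^K\gamma_jv_{j+1},
\qquad
\Ex[\one_{\mathcal B}F_l]\ge\frac{l\,v_{l+1}}9\quad(1\le l\le K).
\]
\end{lm}

Let $W_l$ be the total value of the advertisers placed in slots $1,\dots,l$. The efficiency is the expectation of $\sum_l(\gamma_l-\gamma_{l+1})W_l$.

\begin{lm}
\label{prefix}
Fix a balanced sample, the set of open bands, and an open band $B=\{a,\dots,b\}$. Let $\varepsilon_B=S_b/M^m$ if $M^m\le K$, and $\varepsilon_B=0$ otherwise. Then for every $l\in B$,
\[
\Ex[W_l]\ge\frac{S_l-\varepsilon_B}{8M}.
\]
\end{lm}

\begin{theo}
\label{effup}
On every instance with $D$-accurate estimates and truthful reports, {\bf Stake} has
\[
E\ge\frac{E_0}{576\sqrt m}=\Omega\Big(\frac{E_0}{\sqrt{\mu(\Delta)}}\Big).
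\]
\end{theo}

A single payment on the ladder buys chances at a whole range of slots. For this reason one stake can serve an entire class, and $m$ is of order $\ln\Delta/\ln\ln\Delta$ rather than $\ln\Delta$.

We now turn to arbitrary auctions, and treat two solution concepts together.

\begin{defn}
{\bf Stable outcomes:} A population is a finite list of types $\theta$ with positive integer multiplicities $n_\theta$ that sum to $N$. A stable outcome for it is either
\begin{itemize}
\item[(i)] an envy-free outcome when exactly $n_\theta$ advertisers have type $\theta$, or
\item[(ii)] the result of any Bayes--Nash equilibrium of any auction when the types are drawn independently, with $\theta$ having probability $n_\theta/N$.
\end{itemize}
In case (ii) the auction may depend on $\gamma$ and on the population, the equilibrium may be mixed or asymmetric, and $E,R,E_0,R_0$ denote expectations over the types.
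\end{defn}

In case (i), let $(A^\theta,P^\theta)$ be the average of $(A_i,P_i)$ over the advertisers of type $\theta$. In case (ii), let it be the expectation of $(A_i,P_i)$ given that $i$ has type $\theta$, averaged over all $i$. In both cases
\begin{equation}
\label{cap}
\sum_jA^\theta_j\le1,\qquad\sum_\theta n_\theta A^\theta_j\le1,\qquad
E=\sum_{\theta,j}n_\theta\gamma_jv_\theta A^\theta_j,\qquad R=\sum_{\theta,j}n_\theta\gamma_jP^\theta_j .
\end{equation}
Also, {\em each type weakly prefers its own pair to that of any other type and to nothing}. In case (i) this follows by averaging. In case (ii), independence implies that an advertiser who plays her strategy for another type receives the pair she would receive with that type, and we again average.

Call a type {\it flat} if its estimate is $(1,\dots,1)$. Such an advertiser will pay more only for a greater probability of being shown. There is just one unit of this probability to divide among all levels of value, which gives the next lemma.

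\begin{lm}
\label{flat}
Consider a stable outcome and flat types $1,\dots,n$ with positive values satisfying $u_{s+1}\le u_s/2$. Let $\pi_s=\sum_jP^s_j/u_s$. Then $\sum_s\pi_s\le2$.
\end{lm}

\begin{theo}
\label{efflow}
Let $\lambda\ge2$ be an integer with $2\lambda^{2\lambda^2+1}\le\Delta$. For every $N>K$ there are position effects and a population with $D$-accurate estimates for which every stable outcome has $E\le(22/\lambda)E_0$.
\end{theo}

The square root has a simple origin. With $n$ levels of value, a typical flat advertiser of value $u$ can be made to pay only about $u/n$. If this payment buys a good slot with probability $y$, it also attracts those who prize that slot and have value above $u/(ny)$. Either $y\le1/\sqrt n$, or advertisers of value $u/\sqrt n$ crowd in.

For large $\Delta$, the largest admissible $\lambda$ has $\lambda^2=\Theta(\mu(\Delta))$. For bounded $\Delta$ the bound $E\le E_0$ suffices. We conclude:

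\begin{co}
The best fraction of $E_0$ that an auction with nonnegative prices can guarantee is $\Theta(1/\sqrt{\mu(\Delta)})$, both for truthful mechanisms and in Bayes--Nash equilibrium with independent types.
\end{co}

\section{Revenue comparison and the cost of uncertainty}
\label{revsec}

\begin{defn}
{\bf Cost of uncertainty} \cite{SRBR07}{\bf :} This is the relative loss of revenue, $\rho=1-R/R_0$.
\end{defn}

For revenue, posted prices suffice. The two mechanisms below draw the sample as {\bf Stake} does and serve the buyers in a fixed order. Each buyer gets the offer that is best for her reported type, provided its payoff is nonnegative. Both are therefore truthful, with prices between zero and the payer's value.

\begin{itemize}
\item {\bf Tier:} Let $t\ge2$ be the least integer with $t^t\ge K$. For $1\le s\le t$ with $t^{s-1}\le K$, tier $s$ owns the slots $j$ with $t^{s-2}<j\le t^{s-1}$. Its price is $\sigma_r$, where $r$ maximizes $r\sigma_r$ over $r\le\min\{K,t^s\}$. Any remaining tiers are empty. Each buyer is sent to an independent uniformly random tier in $\{1,\dots,t\}$ and is offered its highest free slot.

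\item {\bf Band} (for $D<\infty$){\bf :} Let $d=\lceil\log_2(16D^3)\rceil$ and draw $k$ uniformly from $\{1,\dots,d\}$. For a band $B=\{a,\dots,b\}$ and $l\in B$, put $Q_l=\max_{a\le j\le l}(j-a+1)\sigma_j$. The price of $B$ is $\sigma_r/2$, where $r$ is the first index of $B$ with $(r-a+1)\sigma_r\ge Q_b/2^k$. Each buyer is offered the highest free slot of every open band.
\end{itemize}

\begin{theo}
\label{revup}
On every instance with $D$-accurate estimates and truthful reports, {\bf Tier} has $R\ge R_0/(27t)$ and {\bf Band} has $R\ge R_0/(144d)$. Here $t=O(\mu(K))$ and $d=O(\ln D)$.
\end{theo}

For the converse we assume that no advertiser is charged more than her value for a click. The assumption stops the auctioneer from betting against the advertisers' mistakes by means of huge prices on rare events.

\begin{theo}
\label{revlow}
Let $n\ge2$ be an integer with $2^n\le D$ and $2(4n)^n\le K$. For every $N>K$ there are position effects and a population with $D$-accurate estimates for which every stable outcome whose prices do not exceed values has $R\le(25/n)R_0$.
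\end{theo}

If no such $n$ exists then $\Delta$ is bounded, and a population with equal values gives $R\le R_0$. Hence:

\begin{co}
Among auctions with prices between zero and the payer's value, the least worst-case cost of uncertainty is
\[
\rho=1-\Theta\Big(\frac1{\min\{\mu(K),\ln D\}}\Big),
\]
both for truthful mechanisms and in Bayes--Nash equilibrium with independent types. Tossing a coin between {\bf Stake} and whichever of {\bf Tier} and {\bf Band} has the better guarantee attains the optimal orders of efficiency and revenue together.
\end{co}

\section{Variations: envy-free outcomes and fixed slots}
\label{var}

Sampling and serving in order create envy. If the types are known, as in the complete information analysis of {\bf GSP}, both can be avoided. Our impossibility bounds are therefore tight for envy-free outcomes too.

\begin{theo}
\label{envy}
Every instance with $D$-accurate estimates has an envy-free outcome with $E\ge E_0/(32\sqrt m)$, and an envy-free outcome with $R=\Omega(R_0/\min\{\mu(K),\ln D\})$. In both, prices do not exceed values.
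\end{theo}

Call an outcome {\it fixed} if its assignment and prices are not random. Every SNE of {\bf GSP} gives a fixed envy-free outcome.

\begin{theo}
\label{fixed}
Let $\lambda\ge2$ be an integer with $2\lambda^{2\lambda+1}\le\Delta$. There is an instance with $D$-accurate estimates on which every fixed envy-free outcome has $E\le(14/\lambda)E_0$. Such outcomes can therefore guarantee only an $O(1/\mu(\Delta))$ fraction of $E_0$.
\end{theo}

In \cite{SRBR07} rotation is a sacrifice made in order to learn. Theorems~\ref{envy} and~\ref{fixed} show that with mistaken advertisers it also improves the worst-case efficiency of the current phase, by an unbounded factor.

\section{Concluding remarks}

We have found the order of the best efficiency and revenue guarantees of rebate-free keyword auctions, as functions of the number of slots and the accuracy of the advertisers' estimates. The results are asymptotic. We have not optimized the constants, and the impossibility bounds become nontrivial only for very large $K$ and $D$. They do not cover complete information Nash equilibria that admit envy, or mechanisms that react to clicks within a phase. It would be useful to know the exact guarantees for a few slots or for $D$ close to $1$, and whether Theorem~\ref{effup} extends to true CTRs that are not separable.

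\section*{Appendix}

\pf{Lemma~\ref{choice}}
Note that $v>0$. Purchasing $j$ with $s=0$ gives a payoff of at least $\hat c_jv/6$. By (\ref{sep}), every option in a lower open band gives less than $\hat c_jv/8$. So the chosen option has positive payoff, and its band is $B$ or a higher one.

Suppose its band is higher. We claim that it names a slot $f$. If not, its ladder or bonus awards some free slot $k$ with positive probability. Regularity gives $p_k\le v$, and adding the purchase of $k$ would strictly raise the payoff. So a slot $f$ is named, and the buyer gets a slot above $B$ with probability at least $1/3$.

Suppose its band is $B$. We claim that $\tau_s\ge\tau$. Otherwise raise the stake to $\tau$, which keeps the option regular. If $s=0$, the ladder payoff does not fall. If $s\ge1$, consider the bracket in (\ref{ladder}). For $\tau\le x\le v$ it equals the stake times $v/x-1$, and so does not fall. For $x<\tau$ it was at most $v$ and becomes $v-\tau$. Thus $L$ falls by at most $\tau C(\tau)$. The last term of (\ref{payoff}) rises by at least
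\[
(v-\tau)C(\tau)/m\ge\tau C(\tau).
\]
The new option is at least as good, contrary to the tie-breaking rule. So $\tau_s\ge\tau$. As $z=v\ge p_j$, the ladder awards $j$ or a higher slot whenever $\tau/\xi\ge p_j$. \qed

\pf{Lemma~\ref{sample}}
The first claim is balance at the position of the $j$th sampled advertiser.

A walk from $0$ with steps $+1$ and $-1$ of probabilities $2/3$ and $1/3$ never reaches $-1$ with probability $1/2$. Fix a rank $k\ge2$. Suppose rank $1$ is a buyer, rank $k$ is sampled, and the ranking with these two deleted is balanced. Then $\mathcal B$ holds. So
\[
\Pr[\mathcal B\text{ and rank $k$ is sampled}]\ge\tfrac23\cdot\tfrac13\cdot\tfrac12=\tfrac19 .
\]
On $\mathcal B$, rank $1$ is a buyer, so a sampled rank $k\le K+1$ supplies a term $\gamma_j\sigma_j$ with $j\le k-1$ and $\sigma_j=v_k$. This term is at least $\gamma_{k-1}v_k$, which gives the first inequality. If $J$ of the ranks $2,\dots,l+1$ are sampled, then $F_l\ge Jv_{l+1}$, and $\Ex[\one_{\mathcal B}J]\ge l/9$. This gives the second. \qed

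\pf{Lemma~\ref{prefix}}
Assume $S_b>0$, as otherwise there is nothing to prove, and put $S_{a-1}=0$. Every $j\in B$ that lies in no class has $S_j\le\varepsilon_B$. Indeed, if $M^m>K$ there is no such $j$, because $S_j\ge\sigma_a\ge S_b/K$.

Let $J$ be the largest index in $\{a,\dots,l\}$ whose slot is free at the end, or $J=a-1$ if there is none. Slots $J+1,\dots,l$ are all assigned, so Theorem~\ref{truthful} gives
\begin{equation}
\label{sold}
2M\,W_l\ge S_l-S_J .
\end{equation}

Let $\phi_i$ be the probability that buyer $i$ gets one of the slots $1,\dots,l$, conditional on the history before she is served. Then $\Ex[W_l]=\Ex[\sum_iv_i\phi_i]$. We claim that in every run
\begin{equation}
\label{unsold}
6M\sum_iv_i\phi_i\ge S_J-\varepsilon_B .
\end{equation}
This is trivial unless $J$ lies in a class of $B$. In that case let $r$ be the index chosen in this class, so that
\[
\sigma_rS_r\ge\sigma_JS_J,\qquad S_J/M\le S_r\le MS_J .
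\]
These imply $\sigma_r\ge\sigma_J/M=p_J$. Slot $J$ was free at every buyer's turn. Apply Lemma~\ref{choice} with the stake $\sigma_r/(2M^2)$. It shows that every buyer with $v_i\ge\sigma_r$ has
\[
\phi_i\ge\frac13\min\Big\{1,\frac{\sigma_r}{2M\sigma_J}\Big\}.
\]
By Lemma~\ref{sample}, the total value of these buyers is at least $\sigma_1+\dots+\sigma_r\ge S_r$. Therefore
\[
\sum_iv_i\phi_i\ge\frac13\min\Big\{S_r,\frac{\sigma_rS_r}{2M\sigma_J}\Big\}\ge\frac{S_J}{6M},
\]
which proves (\ref{unsold}). Now take expectations in (\ref{sold}) and (\ref{unsold}) and add. \qed

\pf{Theorem~\ref{effup}}
Fix a balanced sample and the open bands. For an open band $B=\{a,\dots,b\}$, let $a'$ be the first slot of the next open band, or $K+1$ if there is none. Since $W_l$ is nondecreasing in $l$, Lemma~\ref{prefix} gives
\begin{align*}
8M\sum_{l=a}^{a'-1}(\gamma_l-\gamma_{l+1})\Ex[W_l]
&\ge\sum_{l=a}^{a'-1}(\gamma_l-\gamma_{l+1})(S_{\min\{l,b\}}-\varepsilon_B)\\
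&\ge\sum_{j\in B}(\gamma_j-\gamma_{a'})\sigma_j-\gamma_a\varepsilon_B .
\end{align*}
By (\ref{sep}), $\gamma_{a'}\le\gamma_j/8$ for $j\in B$. If $\varepsilon_B\ne0$ then $M^m>32D^3$, and (\ref{within}) gives
\[
\gamma_a\varepsilon_B\le\tfrac14\gamma_bS_b\le\tfrac14\sum_{j\in B}\gamma_j\sigma_j .
\]
So the right side above is at least $\frac12\sum_{j\in B}\gamma_j\sigma_j$.

The ranges of $l$ for different open bands are disjoint, and each band is open with probability $1/2$. Given a balanced sample, the expected efficiency is therefore at least $\sum_j\gamma_j\sigma_j/(32M)$. Including the second price auction and using Lemma~\ref{sample},
\[
E\ge\frac{\gamma_1v_1}2+\frac1{576M}\sum_{j=1}^K\gamma_jv_{j+1}\ge\frac{E_0}{576M}.
\]
\qed

\pf{Lemma~\ref{flat}}
Let $x_s=\sum_jA^s_j$, so that the payoff of type $s$ is $u_s(x_s-\pi_s)$. Type $s$ does not prefer the pair of type $s+1$. Hence
\[
x_s-\pi_s\ge x_{s+1}-\frac{u_{s+1}}{u_s}\pi_{s+1}\ge(x_{s+1}-\pi_{s+1})+\frac{\pi_{s+1}}2 .
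\]
Sum over $s<n$, and use $x_1\le1$ and $x_n-\pi_n\ge0$. This gives $\pi_1+\frac12\sum_{s\ge2}\pi_s\le1$. \qed

\pf{Theorem~\ref{efflow}}
We give the construction for any number $n$ of levels with $2\lambda^{2n+1}\le\Delta$. Put $u_s=\lambda^{-s}$ and $l_s=\lambda^{2s}$. For $s=1,\dots,n$ the population contains
\begin{itemize}
\item $l_s$ advertisers of {\it flat type $s$}, with value $u_s$;
\item $\lambda l_s$ advertisers of {\it steep type $s$}, with value $u_{s+1}$, whose estimate is $1$ on the slots $j\le l_s$ and $1/\lambda$ on the others.
\end{itemize}
Each of these two groups has total value $\lambda^s$. Together all the groups have at most $2\lambda^{2n+1}\le K$ members. The remaining advertisers are flat with value zero. The true position effects are
\[
\gamma_j=\lambda^{-n}+\sum_{s=1}^n\lambda^{-s}\,\one[j\le l_s].
\]
They lie in $[\lambda^{-n},1]$, so all estimates are $\lambda^{n+1}$-accurate and hence $D$-accurate.

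Let $Z_s$ be the number of advertisers of flat type $s$. Then $E_0\ge\sum_s\lambda^{-s}u_s\,\Ex[\min\{Z_s,l_s\}]$. In case (i) this gives $E_0\ge n$. In case (ii), $Z_s$ has mean $l_s$ and variance at most $l_s$. So $\Ex[\min\{Z_s,l_s\}]\ge l_s-\sqrt{l_s}\ge l_s/2$, and $E_0\ge n/2$.

Now take a stable outcome. Let $y_s$ be the probability that flat type $s$ gets one of the top $l_s$ slots, and define $\pi_s$ as in Lemma~\ref{flat}. By (\ref{cap}), steep type $s$ gets one of these slots with probability at most $1/\lambda$. As prices are nonnegative, its payoff is at most $2u_{s+1}/\lambda$. Its estimate never exceeds $1$, so the pair of flat type $s$ would give it at least $u_{s+1}y_s-u_s\pi_s$. It follows that
\begin{equation}
\label{mimic}
y_s\le2/\lambda+\lambda\pi_s .
\end{equation}

Consider the expected value placed in the top $l_s$ slots. Flat type $s$ contributes $\lambda^sy_s$. The flat and steep types with index below $s$ contribute at most $2\sum_{k<s}\lambda^k\le4\lambda^{s-1}$. All other types have value at most $u_{s+1}$, and contribute at most $l_su_{s+1}=\lambda^{s-1}$. The total value of the population is at most $4\lambda^n$, so the constant term of $\gamma$ adds at most $4$ to the efficiency. Thus
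\begin{equation}
\label{total}
E\le\sum_{s=1}^ny_s+\frac{5n}\lambda+4 .
\end{equation}
Take $n=\lambda^2$. By (\ref{mimic}) and Lemma~\ref{flat}, $\sum_sy_s\le4\lambda$. So $E\le9\lambda+4\le11\lambda$, whereas $E_0\ge\lambda^2/2$. \qed

\pf{Theorem~\ref{revup}}
Fix a balanced sample and let $\bar R=\sum_l(\gamma_l-\gamma_{l+1})F_l$. By Lemma~\ref{sample}, it suffices to show that the expected revenues are at least $\bar R/(3t)$ and $\bar R/(16d)$.

\smallskip
{\bf Tier.} Fix $l\le K$, and let $s\le t$ be the largest index with $t^{s-1}\le l$. Then $l\le t^s$, and the slots of tier $s$ are among the top $l$. Let $c\ge t^{s-1}/2$ be their number and $\sigma_r$ their price, so that $r\sigma_r\ge F_l$. We may assume $\sigma_r>0$. At least $r$ buyers would accept this price.

For the analysis, let each of these buyers who is sent to tier $s$ point to a uniformly random slot of that tier. The number of sales is at least the number of slots pointed to. With $x=r/(tc)\le2$, its expectation is at least
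\[
c(1-e^{-x})\ge\frac{cx}{1+x}\ge\frac r{3t}.
\]
So the expected sum of the prices in the top $l$ slots is at least $F_l/(3t)$. Multiply by $\gamma_l-\gamma_{l+1}$ and sum over $l$.

\smallskip
{\bf Band.} For a band $B=\{a,\dots,b\}$, put $w_l=\gamma_l-\gamma_{l+1}$ for $a\le l<b$, $w_b=\gamma_b$, and $R_B=\sum_{l\in B}w_lQ_l$. Splitting $\{1,\dots,j\}$ into its intersections with the bands shows that $F_l\le Q_l+\sum_{b'}Q_{b'}$, where $b'$ runs over the last slots of the bands above that of $l$. Hence $\bar R\le\sum_BR_B$.

Suppose $B$ is open with price $\sigma_r/2>0$. We claim that the slots $a,\dots,r$ are all sold. If one stays free, then each of the $r$ best buyers is offered a slot $j\le r$ of $B$ at no more than half her value. By (\ref{sep}) she takes it or a slot of a higher band. These $r$ buyers then occupy all of the slots $1,\dots,r$, a contradiction.

Write $r_k$ for the index $r$ used when $k$ is drawn. The revenue from $B$, when open, is thus at least
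\[
\tfrac12\gamma_{r_k}(r_k-a+1)\sigma_{r_k}\ge\tfrac12\sum_{l=r_k}^bw_l\,Q_b/2^k,
\]
and this also holds if $\sigma_{r_k}=0$. If $Q_l\ge Q_b/2^d$, then some $k\in\{1,\dots,d\}$ has $Q_l/2\le Q_b/2^k\le Q_l$, and for this $k$ we have $r_k\le l$. The sum over $k$ of the revenues from $B$ is therefore at least
\[
\frac14\sum_{l\in B}w_l\Big(Q_l-\frac{Q_b}{2^d}\Big)=\frac14\Big(R_B-\frac{\gamma_aQ_b}{2^d}\Big)\ge\frac{R_B}8 .
\]
The last step uses (\ref{within}) and $R_B\ge\gamma_bQ_b$. Averaging over $k$ and over the coin that opens the bands gives $R_B/(16d)$. \qed

\pf{Theorem~\ref{revlow}}
All advertisers are flat. For $s=1,\dots,n$ there are $(4n)^s$ of value $u_s=(2n)^{-s}$, with total value $2^s$. The rest have value zero. Put $l_s=(4n)^s/2$ and
\[
\gamma_j=2^{-n}+\sum_{s=1}^n2^{-s}\,\one[j\le l_s].
\]
These lie in $[2^{-n},1]$, so the estimates are $D$-accurate. More than $l_s$ advertisers have value $u_s$ with probability at least $1/2$. This is certain in case (i), and in case (ii) it follows from Chebyshev's inequality and $(4n)^s\ge8$. Hence $R_0\ge\frac12\sum_s2^{-s}l_su_s=n/4$.

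Take a stable outcome, and consider the expected sum of the prices in the top $l_s$ slots. Prices in the other slots are nonnegative, so a type $k\le s$ contributes at most $2^k\pi_k$. Prices do not exceed values, so all other types together contribute at most $l_su_{s+1}=2^s/(4n)$. By Lemma~\ref{flat},
\[
R\le2^{-n}\sum_{k=1}^n2^k\pi_k+\sum_{s=1}^n\Big(\sum_{k\le s}2^{k-s}\pi_k+\frac1{4n}\Big)\le3\sum_k\pi_k+\frac14\le\frac{25}4 .
\]
\qed

\pf{Theorem~\ref{envy}}
Omit the second price auction and the sampling. Let every advertiser be a buyer, and put $\sigma_j=v_j$. Then the first claim of Lemma~\ref{sample} holds, $\sum_j\gamma_j\sigma_j=E_0$, and $\bar R\ge R_0$. Fix the open bands and, for {\bf Band}, the number $k$. All buyers have the same menu when the same slots are free. For {\bf Tier}, an option specifies which tiers' offers to accept.

Let time run from $0$ to $1$. Each slot has one unit of capacity, and is free until this is used up. At each moment every advertiser selects the option that the mechanism would give her. She accumulates each pair of a slot and a price at a rate equal to its probability under that option. The selections change only when a slot runs out, so the process is well defined. The resulting matrix $A$ has row and column sums at most $1$. By the Birkhoff--von Neumann theorem it comes from a random assignment, and prices can be drawn conditionally on the slot. The outcome is envy-free, because at each moment everyone holds a best option of a common menu that includes taking nothing.

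The proof of Lemma~\ref{prefix} applies, with $W_l$ the accumulated value and $\phi_i=\sum_{j\le l}A_{i,j}$. Indeed, an exhausted slot $j$ holds one unit from advertisers of value at least $p_j/2$, and slot $J$ was free at all times. As in the proof of Theorem~\ref{effup}, one of the two choices of open bands gives $E\ge E_0/(32M)$.

In {\bf Tier}, the tier considered in the proof of Theorem~\ref{revup} sells at least $\min\{c,r/t\}\ge r/(2t)$ units. In {\bf Band}, if one of the slots $a,\dots,r$ stayed free, the $r$ best advertisers would consume $r$ units of the top $r$ slots, which is again a contradiction. The rest of that proof is unchanged, and we take the best choice of the open bands and of $k$. \qed

\pf{Theorem~\ref{fixed}}
Use the instance from the proof of Theorem~\ref{efflow}, with $n=\lambda$ and exact multiplicities. Then $E_0\ge\lambda$. In a fixed envy-free outcome, all flat advertisers who get a slot pay the same price. Let $k$ be the largest index such that some advertiser of flat type $k$ gets a slot; if there is none, all $y_s$ vanish. The common price is at most $u_k$. So $y_s=0$ for $s>k$, and $\pi_s\le\lambda^{s-k}$ for $s\le k$. Bound $y_s$ by $1$ for $s\in\{k-1,k\}$, and use (\ref{mimic}) for the rest:
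\[
\sum_sy_s\le2+\sum_{s\le k-2}\Big(\frac2\lambda+\lambda^{s-k+1}\Big)\le5 .
\]
Now (\ref{total}) gives $E\le14$. \qed

\end{document}
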